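# A Short Convergence Proof for Discrete-Continuous Black-Box Prompt Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ZO-PoG (Zhang et al., 2025) tunes a prompt by alternating a policy gradient step on its tokens with a zeroth-order step on its embedding. We give a short proof of its convergence theorem. The zeroth-order estimator has the same mean as an exact gradient at a randomly shifted point, and at most $2(d+2)$ times its second moment. One descent inequality therefore handles both steps, with no smoothed objective, Taylor estimates for finite differences, or higher Gaussian moments. We recover the published parameter choices, although the variance bound behind the published proof is false. The original theorem does not specify how many prompts to sample in the continuous step. We determine the order of this number, and show that no condition on it is needed when that step queries the prompt-averaged loss, as in the original analysis.

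## 1 INTRODUCTION

A language model that can only be queried must be adapted through its input. One can tune continuous embeddings (Sun et al., 2022) or a distribution over tokens (Diao et al., 2022). Zhang et al. (2025) combine the two in ZO-PoG. Their main theorem states that it reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations with $I=\mathcal O(\epsilon^{-1})$ policy gradient samples per iteration.

Their proof uses five auxiliary lemmas and two variance propositions, followed by a long estimate that moves between the loss and its Gaussian smoothing. It also has three gaps. It takes the policy gradient variance to decay as $I^{-2}$, whereas the true order is $I^{-1}$. It treats the mini-batch as independent of a token distribution just updated on that batch. Finally, it omits the noise of the prompts drawn in the continuous step.

Can a shorter argument establish the theorem? We show that it can. Our contributions are the following.

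- We replace the smoothing analysis by two lemmas of a few lines each (Lemmas 1 and 2). They require no smoothness constant for individual examples, and they allow a smoothing radius at least $d$ times larger.
- We close the first two gaps without increasing $I$ or the batch size (Proposition 1 and Lemma 3). Both repairs cost only lower-order terms.
- We show that the third gap calls for a condition: $I_2=\Theta(\epsilon^{-2})$ sampled prompts suffice in the continuous step, and this order is necessary.

## 2 RELATED WORK

**Zeroth-Order and Biased Gradient Methods.** The only earlier proof of the theorem that we know is that of Zhang et al. (2025). It rests on Nesterov & Spokoiny (2017), in the manner of Ghadimi & Lan (2013). Our Lemma 1 is a form of the biased descent lemma of Ajalloeian & Stich (2020). Shamir (2017) bounded symmetric two-point estimators by concentration of measure, and Akhavan et al. (2022) used Poincaré inequalities for this purpose. Akiyama (2026) applies Gaussian integration by parts and the Poincaré inequality to the estimator studied here. Lemma 2 uses these ideas together with a standard weighted Gaussian Sobolev estimate.

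**Policy Gradients and Reused Samples.** The discrete step uses the leave-one-out estimator (Kool et al., 2019), whose U-statistic structure is analyzed by Zhou et al. (2026). We pass from a one-sided bound to a variance bound as in the inequality of Bhatia & Davis (2000). Sharing a batch between blocks is a known source of bias (Xu & Yin, 2015). Lemma 3 adapts the replace-one argument from algorithmic stability and differential privacy (Bousquet & Elisseeff, 2002; Dwork et al., 2015).

## 3 METHODOLOGY

Section 3.1 recalls the objective and Section 3.2 the algorithm.

**Notations.** A prompt is a string $\theta\in\mathcal V^n$. All norms are Euclidean. We write $\mathbb E_t$ for expectation given the history before iteration $t$. The floor on the token parameters, called $\varepsilon$ by Zhang et al., is $\beta>0$ here, and $\Omega=[\beta,\infty)^{n\times|\mathcal V|}$.

### 3.1 PROBLEM FORMULATION

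Let $\ell_x(\theta,z)$ be the loss on example $x$, continuously differentiable in the continuous prompt $z\in\mathbb R^d$. Its averages over a batch $S$ and over the finite dataset are $\ell_S$ and $\ell$.

A *sample* $\xi=(p,\theta)$ at $\alpha\in\Omega$ is drawn with fresh independent Gumbel variables $\gamma_{ij}$ and temperature $\tau>0$:

$$p_i=\operatorname{softmax}\big((\log\alpha_i+\gamma_i)/\tau\big),\qquad \theta_i\sim p_i,\qquad\text{independently for } i=1,\dots,n.$$

Denote the law of $\theta$ by $P_\alpha$. The objective is $\mathcal L(\alpha,z)=\mathbb E_{\theta\sim P_\alpha}\ell(\theta,z)$, and $\mathcal L_x,\mathcal L_S$ are defined likewise.

### 3.2 ALTERNATING POLICY GRADIENT AND ZEROTH-ORDER STEPS

Put $y_{ij}=\mathbf 1\{\theta_i=j\}-p_{ij}$. The score $\partial_{\alpha_{ij}}\log p_{i\theta_i}$ equals $y_{ij}/(\tau\alpha_{ij})$ and has mean zero. The policy gradient estimator is the sample covariance of loss and score over $I\ge2$ samples. Equivalently,

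$$g_\alpha=\binom I2^{-1}\sum_{k<l}h(\xi_k,\xi_l),\qquad h_{ij}(\xi,\xi')=\frac{(\ell_S(\theta,z)-\ell_S(\theta',z))(y_{ij}-y'_{ij})}{2\tau\alpha_{ij}}.\tag{1}$$

The score identity gives $\mathbb E[h\mid S]=\nabla_\alpha\mathcal L_S$. The two-point estimator of a function $\phi$ at $z$ is

$$G(\phi,u)=\frac{\phi(z+\mu u)-\phi(z-\mu u)}{2\mu}\,u,\qquad u\sim\mathcal N(0,\mathbf I_d).$$

**Algorithm 1** (ZO-PoG). For $t=0,\dots,T-1$:

1. Draw a batch $S$ of $B$ independent uniform examples. (Remark 5 covers sampling without replacement.)
2. Draw $I$ samples at $\alpha^t$ and set $\alpha^{t+1}=\alpha^t-\eta_\alpha g_\alpha$.
3. Draw $I_2\ge1$ independent pairs $(\theta^l,u^l)$ from $P_{\alpha^{t+1}}\otimes\mathcal N(0,\mathbf I_d)$. Set $z^{t+1}=z^t-\eta_zg_z$, where $g_z=\frac1{I_2}\sum_lG(\ell_S(\theta^l,\cdot),u^l)$.

The original proof analyzes step 3 as if it queried the prompt-averaged loss $\mathcal L_S(\alpha^{t+1},\cdot)$ in place of $\ell_S(\theta^l,\cdot)$. We call this the *averaged version*, and we treat both versions.

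## 4 CONVERGENCE ANALYSIS

We use the assumptions of Zhang et al. The first three are needed only on $\Omega\times\mathbb R^d$.

**Assumption 1** (Smoothness). *$\nabla_\alpha\mathcal L$ is $L_\alpha$-Lipschitz in $\alpha$, and $\nabla_z\mathcal L$ is $L_z$-Lipschitz in $z$.*

**Assumption 2** (Bounded Variance). *$\mathbb E_x\|\nabla_\alpha\mathcal L_x-\nabla_\alpha\mathcal L\|^2\le\sigma_\alpha^2$ and $\mathbb E_x\|\nabla_z\mathcal L_x-\nabla_z\mathcal L\|^2\le\sigma_z^2$.*

**Assumption 3.** *$|\mathcal L_S|\le C$ for every batch $S$.*

**Assumption 4.** *Almost surely, $\alpha^0,\dots,\alpha^T\in\Omega$.*

**Remark 1.** Sending every $\alpha_{i\theta_i}$ to infinity concentrates $P_\alpha$ at $\theta$. Hence Assumption 3 and the $z$-parts of Assumptions 1 and 2 hold for each fixed prompt. In particular,

$$|h_{ij}|\le 2C/(\tau\alpha_{ij}).\tag{2}$$

A gradient step of size $1/L_z$ lowers $\ell(\theta,\cdot)$ by at least $\|\nabla_z\ell\|^2/(2L_z)$ and by at most $2C$. The prompt noise is therefore finite without any further assumption:

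$$\nu^2:=\sup_{\alpha,z}\mathbb E_{\theta\sim P_\alpha}\|\nabla_z\ell(\theta,z)-\nabla_z\mathcal L(\alpha,z)\|^2\le4CL_z.$$

Since the dataset is finite, Assumption 2 then makes every $\nabla_z\ell_x$ bounded. For the averaged version we set $\nu=0$.

**Remark 2.** Assumption 4 concerns the unclipped iterates, which is how the original proof uses it. Neither proof covers the clipping used in the original experiments. The assumption is strong, and Proposition 1 relies on that strength. It can nevertheless be met for every $T$ by rescaling $\alpha^0$, which leaves $P_{\alpha^0}$ unchanged. Indeed, by (2) a step lowers $\alpha_{ij}^2$ by at most $4\eta_\alpha C/\tau$, so $\min_{ij}(\alpha^0_{ij})^2\ge\beta^2+4\eta_\alpha CT/\tau$ suffices.

As in the original paper, let

$$\sigma_g^2=\frac{8C^2|\mathcal V|}{\tau^2\beta^2},\quad L_{\max}=\max\{L_\alpha,(d+4)L_z\},\quad\kappa=\frac{L_{\max}}{\min\{L_\alpha,(d+4)L_z\}}.$$

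**Proposition 1.** *Under Assumptions 2–4, for every $t<T$, with gradients taken at $(\alpha^t,z^t)$,*

$$\mathbb E_t\|g_\alpha-\nabla_\alpha\mathcal L\|^2\le\frac12\|\nabla_\alpha\mathcal L\|^2+\frac{\sigma_\alpha^2}B+\frac{n\sigma_g^2}{I^2}+\frac{16n|\mathcal V|C}{\tau I\eta_\alpha(T-t)}.$$

**Theorem 1.** *Under Assumptions 1–4, run either version of Algorithm 1 with $\eta_\alpha=\frac1{2L_\alpha}$, $\eta_z=\frac1{40(d+4)L_z}$ and*

$$I\ge\frac{\sqrt{n\kappa}\,\sigma_g}\epsilon,\quad B\ge\frac{\kappa\max\{\sigma_\alpha^2,\sigma_z^2\}}{\epsilon^2},\quad0<\mu\le\frac\epsilon{\sqrt{L_{\max}L_z}},\quad T\ge\frac{L_{\max}}{\epsilon^2},\quad I_2\ge\frac{\kappa\nu^2}{\epsilon^2}.$$

*Let $\Delta=\mathcal L(\alpha^0,z^0)-\inf\mathcal L\le2C$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big(\|\nabla_\alpha\mathcal L(\alpha^t,z^t)\|^2+\|\nabla_z\mathcal L(\alpha^{t+1},z^t)\|^2\Big)\le(80\Delta+48)\epsilon^2+r=\mathcal O(\epsilon^2).\tag{3}$$

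*With $\lambda=2\sinh\frac{4n\eta_\alpha C}{\tau^2\beta^2B}$, the remainder is*

$$r=\frac{640n|\mathcal V|CL_{\max}}{\tau I}\cdot\frac{1+\log T}T+2\kappa\lambda^2\sigma_z^2.$$

*It does not depend on the initial point and is $\mathcal O(\epsilon^3\log(1/\epsilon))$ as $\epsilon\to0$.*

**Remark 3.** The values of $I$ and $T$ are the published ones. The published $B=\kappa\max\{n\sigma_\alpha^2,\sigma_z^2\}/\epsilon^2$ and $\mu=\epsilon/(L_{\max}\sqrt d)$ satisfy our conditions. In the averaged version every $I_2\ge1$ is allowed. Zhang et al. state the step sizes as upper bounds and take equality in their proof. For step sizes between $c$ and $1$ times these values, our proof gives (3) with an extra factor $1/c$. Some such loss is unavoidable, since the iterates stop moving as $c\to0$.

**Remark 4.** The discrete steps use $TI=\mathcal O(\sqrt{n\kappa}/\epsilon^3)$ batch queries, as published. This is also the total for the averaged version with $I_2=1$. With sampled prompts, the continuous steps use $2TI_2=\mathcal O(\epsilon^{-4})$ queries.

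## 5 AN EXAMPLE

This section justifies our departures from the original paper. It is not used in the proof of Theorem 1.

Take $n=d=\tau=\beta=1$, $\mathcal V=\{\pm1\}$ and a single example with

$$\ell(\theta,z)=-\cos z+\theta\sin z.$$

Then $\mathcal L=-\cos z+m(\alpha)\sin z$, where $m(\alpha)=\mathbb E_{P_\alpha}\theta$ has bounded second derivatives on $\Omega$. Assumptions 1–3 hold with $C=L_z=2$, $\sigma_\alpha=\sigma_z=0$ and an absolute constant $L_\alpha$. Start from $\alpha^0=(A,A)$. For fixed $T$ and large $A$, Assumption 4 holds by Remark 2. By (2), $m(\alpha^t)\to0$ as $A\to\infty$, uniformly over all runs and all $t\le T$.

**Effect of Sampling in the Discrete Step.** At $z=\pi/2$ and $\alpha=(A,A)$, the lower bound in (5) below gives $\operatorname{Var}((g_\alpha)_{11})\ge\operatorname{Var}(\theta y_{11})/(A^2I)>0$. For large $I$ this exceeds the bound $2\sigma_g^2/I^2$ claimed in Proposition 1 of Zhang et al. Step (c) of their proof treats summands that share a sample as uncorrelated.

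**Effect of Sampling in the Continuous Step.** Each summand of $g_z$ is $G=(\sin z+\theta\cos z)\,u\sin(\mu u)/\mu$. Thus $\mathbb EG^4\le4\mathbb Eu^8=420$. For small $\mu$ and large $A$,

$$\operatorname{Var}G\ge(1-|m|)\operatorname{Var}\big(u\sin(\mu u)/\mu\big)\ge3/2.$$

Let $\varphi$ be the characteristic function of $G$, let $G'$ be an independent copy, and put $s=2\eta_z/I_2\le1/200$. Then

$$|\varphi(s)|^2=\mathbb E\cos(s(G-G'))\le1-\tfrac32s^2+280s^4\le e^{-s^2}.$$

Since $\sin^2z=(1-\cos2z)/2$, it follows that

$$\mathbb E[\sin^2z^{t+1}\mid\alpha^{t+1},z^t]\ge\tfrac12\big(1-|\varphi(s)|^{I_2}\big)\ge\tfrac12\big(1-e^{-2\eta_z^2/I_2}\big)\ge\frac{\eta_z^2}{2I_2}.$$

Now $\nabla_z\mathcal L=\sin z+m\cos z$. For $T\ge2$ and large $A$, the left side of (3) is therefore at least $\eta_z^2/(5I_2)$. So with sampled prompts, an $\mathcal O(\epsilon^2)$ bound that is uniform in the initial point requires $I_2$ of order at least $\epsilon^{-2}$.

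## 6 CONCLUSION

Comparing the two-point estimator with a shifted gradient reduces the analysis of ZO-PoG to one descent inequality, applied twice. The published rate holds, provided that the continuous step either averages over prompts or samples enough of them.

# APPENDIX

## A CONVERGENCE RATE ANALYSIS

### A.1 AUXILIARY LEMMAS

We cite two classical facts. The first is the Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20): for $u\sim\mathcal N(0,\mathbf I_d)$ and $D\in C^1(\mathbb R^d)$ with bounded gradient,

$$\operatorname{Var}D(u)\le\mathbb E\|\nabla D(u)\|^2.\tag{4}$$

The second is due to Hoeffding (1948, Section 5). If $U$ is the average of a bounded symmetric real kernel $k$ over all pairs of $I$ i.i.d. samples, then

$$\tfrac4I\operatorname{Var}\big(\mathbb E[k(\xi,\xi')\mid\xi]\big)\le\operatorname{Var}U\le\tfrac2I\operatorname{Var}k(\xi,\xi').\tag{5}$$

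**Lemma 1.** *Let $g,w$ be square-integrable random vectors with $\mathbb Eg=\mathbb Ew$ and $\eta L\,\mathbb E\|g\|^2\le\mathbb E\|w\|^2$. Suppose $\nabla F$ is $L$-Lipschitz on a convex set containing $x$ and, almost surely, $x-\eta g$. Then*

$$\mathbb EF(x-\eta g)\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2+\tfrac\eta2\mathbb E\|w-\nabla F(x)\|^2.$$

*Proof.* By smoothness, the left side is at most $F(x)-\eta\langle\nabla F(x),\mathbb Ew\rangle+\frac\eta2\mathbb E\|w\|^2$. This equals the right side. □

**Lemma 2.** *Let $\phi\in C^1(\mathbb R^d)$ have bounded gradient, and put $w=\nabla\phi(z+\mu u)$. Then*

$$\mathbb EG(\phi,u)=\mathbb Ew,\qquad\mathbb E\|G(\phi,u)\|^2\le2(d+2)\,\mathbb E\|w\|^2.$$

*Proof.* Write $G(\phi,u)=D(u)u$. The gradient $\nabla D=\frac12(\nabla\phi(z+\mu u)+\nabla\phi(z-\mu u))$ is an average of two vectors distributed as $w$. Gaussian integration by parts gives $\mathbb E[Du]=\mathbb E\nabla D=\mathbb Ew$, and also

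$$\mathbb E[D^2\|u\|^2]=d\,\mathbb ED^2+2\mathbb E[D\langle u,\nabla D\rangle]\le d\,\mathbb ED^2+\tfrac12\mathbb E[D^2\|u\|^2]+2\mathbb E\|\nabla D\|^2.$$

Since $D$ is odd, (4) gives $\mathbb ED^2\le\mathbb E\|\nabla D\|^2\le\mathbb E\|w\|^2$. Substitute and rearrange. □

The last lemma is needed only because steps 2 and 3 share a batch.

**Lemma 3.** *Let $S=(x_1,\dots,x_B)$ be i.i.d. For each $\theta$ in a finite set, let $e_x(\theta)$ be a vector with $\mathbb E_xe_x(\theta)=0$ and $\mathbb E_x\|e_x(\theta)\|^2\le\sigma^2$, and let $e_S(\theta)$ be its batch average. Let $q_S$ be a positive probability distribution on $\theta$, symmetric in $S$. Suppose that replacing one example changes each $\log q_S(\theta)$ by at most $\delta$. With $\lambda=2\sinh(\delta/2)$,*

$$M:=\mathbb E\sum_\theta q_S(\theta)\|e_S(\theta)\|^2\le(2/B+\lambda^2)\sigma^2.$$

*Proof.* The distribution $\bar q=\mathbb E[q_S\mid x_2,\dots,x_B]$ satisfies $e^{-\delta}\le q_S/\bar q\le e^\delta$. Hence $|q_S-\bar q|\le\lambda\sqrt{q_S\bar q}$. By symmetry,

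$$M=\mathbb E\sum_\theta\bar q\,\langle e_{x_1},e_S\rangle+\mathbb E\sum_\theta(q_S-\bar q)\langle e_{x_1},e_S\rangle\le\frac{\sigma^2}B+\lambda\sigma\sqrt M.$$

For the first term, integrate over $x_1$, on which $\bar q$ does not depend. For the second, use Cauchy–Schwarz and $\mathbb E\sum_\theta\bar q\|e_{x_1}\|^2\le\sigma^2$. Finally, $\lambda\sigma\sqrt M\le(M+\lambda^2\sigma^2)/2$. □

**Remark 5.** Suppose $S$ is drawn without replacement from $N$ examples. Given $x_2,\dots,x_B$, the mean of $e_{x_1}$ is a negative multiple of $\sum_{k\ge2}e_{x_k}$, so the cross terms in the first sum have nonpositive total. If $B\le N/2$, the conditional second moment of $e_{x_1}$ is at most $2\sigma^2$, and Lemma 3 holds with $2\sigma^2$ for $\sigma^2$. Larger $B$ reduces to this case through $e_S=-\frac{N-B}Be_{S^c}$. Only the absolute constants in Theorem 1 change.

### A.2 PROOF OF PROPOSITION 1

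*Proof.* Fix a history up to time $t$ from which the iterates almost surely remain in $\Omega$. By Assumption 4, almost every history qualifies. Fix $(i,j)$ and put $a=\alpha^t_{ij}$. We claim that for all $S,\xi,\xi'$,

$$h_{ij}(\xi,\xi')\le b:=\frac{2a}{\eta_\alpha(T-t)}.\tag{6}$$

Suppose that some $S,\xi,\xi'$ violate (6). By (1), the product $H=\alpha_{ij}h_{ij}$ is a function of $(z,S,\xi,\xi')$ alone, and $H>ab$ at $z^t$. Let every remaining iteration draw the batch $S$, then $\lfloor I/2\rfloor$ copies of $\xi$ and $\lceil I/2\rceil$ copies of $\xi'$, then directions $u^l=0$. The point $z$ does not move. At least half of the pairs in (1) are mixed and the rest contribute zero, so every step has

$$\alpha_{ij}(g_\alpha)_{ij}>ab/2.\tag{7}$$

Thus $\alpha_{ij}$ stays at most $a$ and drops by more than $\eta_\alpha b/2=a/(T-t)$ per step. The iterates leave $\Omega$ by time $T$.

Inequality (7) persists if the $p$-components of the samples are slightly perturbed and the $u^l$ are small. This is because $H$ is continuous in $(z,p,p')$ and $\|g_z\|\le C\max_l\|u^l\|/\mu$. Such draws have positive probability at every $\alpha\in\Omega$, since each $p_i$ has full support in the open simplex. This contradicts Assumption 4 and proves (6).

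By (6), $|h_{ij}|\le2b-h_{ij}$. With (2) this gives $h_{ij}^2\le\frac{2C}{\tau a}(2b-h_{ij})$. Write $\partial=\partial_{\alpha_{ij}}\mathcal L=\mathbb E_th_{ij}$. By (5), $a\ge\beta$ and Young's inequality,

$$\mathbb E_t\operatorname{Var}\big((g_\alpha)_{ij}\mid S\big)\le\frac2I\mathbb E_th_{ij}^2\le\frac{4C}{\tau aI}(2b+|\partial|)\le\frac{16C}{\tau I\eta_\alpha(T-t)}+\frac{\partial^2}2+\frac{8C^2}{\tau^2\beta^2I^2}.$$

Sum over the $n|\mathcal V|$ coordinates and add the variance of the conditional mean, $\mathbb E_t\|\nabla_\alpha\mathcal L_S-\nabla_\alpha\mathcal L\|^2\le\sigma_\alpha^2/B$. □

### A.3 PROOF OF THEOREM 1

*Proof.* Write $\alpha,z$ for $\alpha^t,z^t$ and $\alpha^+,z^+$ for their updates.

**Discrete step.** Lemma 1 with $g=w=g_\alpha$, followed by Proposition 1, gives

$$\frac{\eta_\alpha}4\mathbb E\|\nabla_\alpha\mathcal L(\alpha,z)\|^2\le\mathbb E[\mathcal L(\alpha,z)-\mathcal L(\alpha^+,z)]+\frac{\eta_\alpha}2\Big(\frac{\sigma_\alpha^2}B+\frac{n\sigma_g^2}{I^2}\Big)+\frac{8n|\mathcal V|C}{\tau I(T-t)}.\tag{8}$$

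**Continuous step.** Condition on $S,\alpha^+,z$. Let $u$ be a fresh standard Gaussian vector, and put

$$\phi=\frac1{I_2}\sum_l\ell_S(\theta^l,\cdot),\qquad v=z+\mu u,\qquad w=\nabla\phi(v).$$

Replacing every $u^l$ by $u$ turns $g_z$ into $G(\phi,u)$. This preserves the mean and the diagonal terms of the second moment. Each cross term changes from $\|\mathbb E_u\mathbb E_\theta G\|^2$ to $\mathbb E_u\|\mathbb E_\theta G\|^2$, which is at least as large; here $G=G(\ell_S(\theta,\cdot),u)$. Lemma 2 therefore yields

$$\mathbb Eg_z=\mathbb Ew,\qquad\mathbb E\|g_z\|^2\le2(d+2)\mathbb E\|w\|^2.$$

Since $2(d+2)\eta_zL_z\le1$, Lemma 1 applies to $\mathcal L(\alpha^+,\cdot)$.

It remains to bound the error of $w$ in full expectation. With $e_x(\theta)=\nabla_z\ell_x(\theta,v)-\nabla_z\ell(\theta,v)$,

$$w-\nabla_z\mathcal L(\alpha^+,z)=\frac1{I_2}\sum_le_S(\theta^l)+\Big(\frac1{I_2}\sum_l\nabla_z\ell(\theta^l,v)-\nabla_z\mathcal L(\alpha^+,z)\Big).$$

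Given $\alpha^+,z,v$, the bracket has variance at most $\nu^2/I_2$ and mean of norm at most $L_z\mu\|u\|$. Its second moment is thus at most $\nu^2/I_2+dL_z^2\mu^2$.

For the first term, condition on the past, on $u$ and on the samples of step 2. All of these are independent of $S$. Replacing one example changes $\ell_S$ by at most $2C/B$. By (1), it changes each $\log\alpha^+_{ij}$ by at most $4\eta_\alpha C/(\tau\beta^2B)$. By the softmax formula, it changes each $\log P_{\alpha^+}(\theta)$ by at most $2n/\tau$ times that amount. Convexity and Lemma 3 with $q_S=P_{\alpha^+}$ bound the second moment of the first term by $(2/B+\lambda^2)\sigma_z^2$. Hence

$$\frac{\eta_z}2\mathbb E\|\nabla_z\mathcal L(\alpha^+,z)\|^2\le\mathbb E[\mathcal L(\alpha^+,z)-\mathcal L(\alpha^+,z^+)]+\eta_z\Big(\frac{2\sigma_z^2}B+\lambda^2\sigma_z^2+\frac{\nu^2}{I_2}+dL_z^2\mu^2\Big).\tag{9}$$

For the averaged version, replace each average over the $\theta^l$ by the expectation under $P_{\alpha^+}$. The same argument gives (9) with $\nu=0$.

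**Summation.** Add (8) and (9), sum over $t$, and multiply by $80L_{\max}/T$. The loss differences telescope to at most $\Delta$. Both $\eta_\alpha/4$ and $\eta_z/2$ are at least $1/(80L_{\max})$, and $\sum_t(T-t)^{-1}\le1+\log T$. The left side of (3) is therefore at most

$$\frac{80L_{\max}\Delta}T+20\kappa\Big(\frac{\sigma_\alpha^2}B+\frac{n\sigma_g^2}{I^2}\Big)+2\kappa\Big(\frac{2\sigma_z^2}B+\frac{\nu^2}{I_2}\Big)+2L_{\max}L_z\mu^2+r\le(80\Delta+48)\epsilon^2+r.$$

The first term of $r$ is $\mathcal O(\epsilon^3\log(1/\epsilon))$, because $1/I=\mathcal O(\epsilon)$ and $(1+\log T)/T$ is decreasing. The second term vanishes if $\sigma_z=0$. Otherwise $\lambda=\mathcal O(1/B)=\mathcal O(\epsilon^2)$, so that term is $\mathcal O(\epsilon^4)$. □
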